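# A Short Convergence Proof for Ranking Individuals by Group Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Huang, Lin, and Weng (2008): their regularized negative log-likelihood for group comparisons has a unique minimum, and their coordinate-wise algorithm converges to it for all data and all starting points. Subtracting the equation of the update from the formula for the gradient expresses a partial derivative as a bounded multiple of a difference of two exponentials. The sign of this difference shows that the steps tend to zero, and its size shows that the gradient does too. The proof uses no majorizing function, no bounded level set, and no subsequence. It also covers scored outcomes and gives an explicit linear rate.

**Keywords:** group comparison, Bradley-Terry model, iterative scaling, coordinate descent, global convergence

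## 1. Introduction

We consider the computation of individual abilities when only contests between teams are observed. For teams of one, the standard model is that of Zermelo (1929) and Bradley and Terry (1952). Huang et al. (2008) extended it as follows. Individuals $1,\dots,k$ have abilities $\mathbf v\in R^k$. For $i=1,\dots,m$, two disjoint teams $I_i^+$ and $I_i^-$ meet, and

$$
P(I_i^+\text{ beats }I_i^-)=\frac{1}{1+e^{-x_i}},\qquad
x_i\equiv\sum_{s\in I_i^+}v_s-\sum_{s\in I_i^-}v_s. \tag{1}
$$

They estimate $\mathbf v$ by minimizing a regularized negative log-likelihood with a closed-form update of one component at a time. Their main result, Theorem 3 of that paper, states that the minimum exists, is unique, and is the limit of the iterates. The proof starts from an upper bound on the change of the objective, and derives strict descent and boundedness. It then extracts a convergent subsequence and follows it through a cycle of updates to reach a contradiction.

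We know of no later proof written for this algorithm, but two general techniques are relevant. The first also works with upper bounds and limit points. Hunter (2004) applied it to generalized Bradley-Terry models through Liapounov's theorem, and Newman (2023) gave a brief ascent argument of this kind for paired comparisons. Theorem 2 of Razaviyayn et al. (2013) covers the present algorithm once its hypotheses on the upper bound and the level set are verified. The subsequence argument is then contained in the proof of that theorem.

The second technique bounds the decrease of the objective from below, and the gradient from above, in terms of the step lengths. It is classical for relaxation methods (Schechter, 1962; Ortega and Rheinboldt, 1970; Luo and Tseng, 1993). Related estimates give linear rates for iterative scaling with a quadratic regularizer (Huang et al., 2010) and for Bradley-Terry models (Vojnovic et al., 2023); for local rates, see Han et al. (2026). The analysis closest to ours is that of Li et al. (2018), who treat exact coordinate minimization and proximal gradient steps. They apply strong convexity at the new iterate, and they eliminate a separable regularizer through the optimality condition of each step. The update of Huang et al. (2008) is of neither type.

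We borrow the outline of the second technique and the two devices just mentioned. Our contribution is the observation that, for this update, both required estimates can be read from one identity, which follows directly from the update formula. Section 2 derives the identity and states the theorem. Section 3 treats scored outcomes. Section 4 compares the proof with the earlier ones and records a rate, and Section 5 concludes. Section 2 and Appendix A together form a complete proof that relies on no cited result.

## 2. Convergence for Binary Outcomes

Let $n_i^+\ge0$ and $n_i^-\ge0$ be the numbers of wins of $I_i^+$ and $I_i^-$, and let $n_i\equiv n_i^++n_i^-$. These need not be integers. We write $\partial_s$ for $\partial/\partial v_s$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the one-norm.

### 2.1 The Objective and the Algorithm

For a fixed $\mu>0$, the function to be minimized is

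$$
l(\mathbf v)\equiv\sum_{i=1}^m\Big(n_i^+\log(1+e^{-x_i})+n_i^-\log(1+e^{x_i})\Big)+\mu\sum_{s=1}^k(e^{v_s}+e^{-v_s}). \tag{2}
$$

Clearly $l\ge0$. Since $\log(1+e^x)$ and $e^x+e^{-x}-x^2$ have non-negative second derivatives, $l(\mathbf v)-\mu\|\mathbf v\|^2$ is convex. That is,

$$
l(\mathbf u)\ge l(\mathbf v)+\nabla l(\mathbf v)^T(\mathbf u-\mathbf v)+\mu\|\mathbf u-\mathbf v\|^2\qquad\text{for all }\mathbf u,\mathbf v. \tag{3}
$$

In particular, a point with zero gradient is the unique global minimum. Differentiating (2) gives

$$
\partial_s l(\mathbf v)=W_s(\mathbf v)-B_s+\mu(e^{v_s}-e^{-v_s}), \tag{4}
$$

where

$$
W_s(\mathbf v)\equiv\sum_{i:s\in I_i^+}\frac{n_i}{1+e^{-x_i}}+\sum_{i:s\in I_i^-}\frac{n_i}{1+e^{x_i}},
\qquad
B_s\equiv\sum_{i:s\in I_i^+}n_i^++\sum_{i:s\in I_i^-}n_i^-
$$

are the expected and the observed numbers of wins of individual $s$. Note that $0\le W_s\le N\equiv\sum_i n_i$ on all of $R^k$.

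The method of Huang et al. (2008) adds to $v_s$ the step

$$
\delta=\log\frac{B_s+\sqrt{B_s^2+4\mu A_se^{-v_s}}}{2A_s},\qquad A_s\equiv W_s(\mathbf v)+\mu e^{v_s}, \tag{5}
$$

which is defined everywhere because $A_s>0$.

**Algorithm 1** (Huang et al., 2008)

1. Choose any $\mathbf v^0\in R^k$.
2. For $t=0,1,\dots$, as long as $\nabla l(\mathbf v^t)\ne\mathbf 0$:

   (a) Set $s=(t\bmod k)+1$, and let $\delta_t$ be the step (5) at $\mathbf v^t$.

   (b) Form $\mathbf v^{t+1}$ by adding $\delta_t$ to component $s$ of $\mathbf v^t$.

### 2.2 The Gradient after an Update

By (5), $e^\delta$ is a root of $A_sz^2-B_sz-\mu e^{-v_s}=0$. Dividing by $z=e^\delta$ and inserting the definition of $A_s$, we get

$$
0=e^\delta W_s(\mathbf v)-B_s+\mu(e^{v_s+\delta}-e^{-v_s-\delta}). \tag{6}
$$

Let $\mathbf u$ be any vector with $u_s=v_s+\delta$; its other components are arbitrary. If we evaluate (4) at $\mathbf u$ and subtract (6), both $B_s$ and the regularizer cancel:

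$$
\partial_s l(\mathbf u)=W_s(\mathbf u)-e^\delta W_s(\mathbf v).
$$

From $\mathbf v$ to $\mathbf u$, each $x_i$ changes by at most $d\equiv\|\mathbf u-\mathbf v\|_1$. Each denominator $1+e^{\pm x_i}$ is therefore multiplied by a factor in $[e^{-d},e^d]$, so $e^{-d}W_s(\mathbf v)\le W_s(\mathbf u)\le e^dW_s(\mathbf v)$. Hence, whenever $u_s=v_s+\delta$,

$$
\boxed{\;\partial_s l(\mathbf u)=W_s(\mathbf v)\,(e^\theta-e^\delta)\quad\text{for some }\theta\text{ with }|\theta|\le\|\mathbf u-\mathbf v\|_1.\;} \tag{7}
$$

This is the only property of the step that we need in order to prove Theorem 3 of Huang et al. (2008), which we now restate.

**Theorem 1** *For every $\mu>0$, the function (2) has exactly one global minimizer $\mathbf v^*$. From every starting point, the iterates of Algorithm 1 converge to $\mathbf v^*$ (or stop at it).*

Appendix A proves this by applying (7) twice: immediately after an update, and up to one cycle later. As in the original, nothing is assumed about the comparisons. Some individuals may never win, never play, or always play together.

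## 3. Convergence for Scored Outcomes

Suppose that comparison $i$ yields a score difference $b_i$. Huang et al. (2008, Section 3.2) model $b_i$ by a logistic distribution centered at $x_i$. With $y_i\equiv x_i-b_i$, its density is $e^{y_i}/(1+e^{y_i})^2$, so their objective is

$$
\sum_{i=1}^m\Big(\log(1+e^{-y_i})+\log(1+e^{y_i})\Big)+\mu\sum_{s=1}^k(e^{v_s}+e^{-v_s}). \tag{8}
$$

This is (2) with $n_i^+=n_i^-=1$ and with $y_i$ in place of $x_i$. The same substitution turns (5) into their update for scored outcomes. Shifting $x_i$ by a constant changes neither its derivatives nor its increments, so (3), (4), (7), and the bounds $l\ge0$ and $0\le W_s\le N$ remain valid. Appendix A thus applies word for word, and Theorem 1 also holds for (8). Huang et al. (2008) state this extension without writing out its proof.

## 4. Properties of Different Proofs

We first describe which steps of the earlier arguments have been removed, and then show that the shorter argument also yields a rate.

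### 4.1 Comparing with Earlier Arguments

The most economical limit-point proof we know treats a whole cycle as one continuous map, in the manner of Hunter (2004). This saves the bookkeeping of indices in the original proof, but it still needs every item in the middle column of Table 1.

| Task | Limit-point proofs | Present proof |
|---|---|---|
| Descent | Construct an upper bound of $l$, show that (5) minimizes it, and examine the case of equality | Sign of (7) |
| Stationarity | Relate zero steps to zero derivatives, extract a convergent subsequence, and pass it through a cycle by continuity | Size of (7) |
| Existence and convergence | Show that level sets are compact and that all limit points coincide | The iterates are Cauchy, by (3) |

Table 1: How the two kinds of proof carry out each task.

A quantitative proof based on the upper bound must also construct that bound and then control its curvature or its error. If it uses a Lipschitz constant of $\nabla l$, it must in addition confine the iterates to a bounded set, because the regularizer grows exponentially. Identity (7) holds on all of $R^k$ and replaces these steps.

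The limit-point proofs do have a wider scope, since they can handle objectives that are not strongly convex. Theorem 1 does not need that generality, as $\mu>0$ is part of the original statement.

### 4.2 Rate of Convergence

The two estimates of Appendix A combine in the standard way (Luo and Tseng, 1993) to give a linear rate.

**Theorem 2** *Let $c\equiv(3kN/(2\mu))^2$. If Algorithm 1 does not stop, then for all sufficiently large $t$,*

$$
l(\mathbf v^t)-l(\mathbf v^*)\le\frac{c}{1+c}\,\big(l(\mathbf v^{t-k})-l(\mathbf v^*)\big).
$$

The calculation is given in Appendix B. We have not tried to optimize $c$.

## 5. Conclusions

The convergence theorem for ranking by group comparisons follows from strong convexity and identity (7). The identity shows that an update never passes the minimum along its coordinate, and that the gradient is small after a cycle of small steps. Existence of the minimum is obtained together with convergence, and one argument serves both binary and scored outcomes.

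## Appendix A. Proof of Theorem 1

If the algorithm stops, its last iterate has zero gradient and (3) finishes the proof. Assume that it does not stop.

*The steps tend to zero.* Let $s$ be the component updated at iteration $t$, and apply (7) with $\mathbf v=\mathbf v^t$ and $\mathbf u=\mathbf v^{t+1}$. Then $|\theta|\le|\delta_t|$, so $\delta_t(e^\theta-e^{\delta_t})\le0$ and hence $\delta_t\,\partial_s l(\mathbf v^{t+1})\le0$. By (3),

$$
l(\mathbf v^t)-l(\mathbf v^{t+1})\ \ge\ -\delta_t\,\partial_s l(\mathbf v^{t+1})+\mu\delta_t^2\ \ge\ \mu\delta_t^2. \tag{9}
$$

Since $l\ge0$, summing gives $\mu\sum_t\delta_t^2\le l(\mathbf v^0)$. Thus $\epsilon_t\equiv|\delta_{t-k}|+\dots+|\delta_{t-1}|$ tends to zero.

*The gradient tends to zero.* Let $t\ge k$. Each component $s$ was last updated at some iteration $r$ with $t-k\le r<t$, so $v_s^t=v_s^r+\delta_r$. Apply (7) with $\mathbf v=\mathbf v^r$ and $\mathbf u=\mathbf v^t$. Both $|\theta|$ and $|\delta_r|$ are at most $\epsilon_t$, so

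$$
|\partial_s l(\mathbf v^t)|\le N(e^{\epsilon_t}-e^{-\epsilon_t})\to0. \tag{10}
$$

*The iterates converge.* Add (3) to the same inequality with $\mathbf u$ and $\mathbf v$ exchanged. The Cauchy-Schwarz inequality then gives

$$
2\mu\|\mathbf u-\mathbf v\|\le\|\nabla l(\mathbf u)-\nabla l(\mathbf v)\|.
$$

By (10), $\{\mathbf v^t\}$ is therefore a Cauchy sequence. Its limit $\mathbf v^*$ has zero gradient because $\nabla l$ is continuous, and by (3) it is the unique global minimizer. ∎

## Appendix B. Proof of Theorem 2

Take $t$ large enough that $\epsilon_t\le1$, so that $e^{\epsilon_t}-e^{-\epsilon_t}\le3\epsilon_t$. The right side of (3) is at least $l(\mathbf v)-\|\nabla l(\mathbf v)\|^2/(4\mu)$ for every $\mathbf u$. Using this fact, (10), the Cauchy-Schwarz inequality, and (9) in turn, we obtain

$$
l(\mathbf v^t)-l(\mathbf v^*)
\le\frac{\|\nabla l(\mathbf v^t)\|^2}{4\mu}
\le\frac{9kN^2}{4\mu}\,\epsilon_t^2
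\le\frac{9k^2N^2}{4\mu}\sum_{r=t-k}^{t-1}\delta_r^2
\le c\,\big(l(\mathbf v^{t-k})-l(\mathbf v^t)\big).
$$

Add $c\,(l(\mathbf v^t)-l(\mathbf v^*))$ to both ends and divide by $1+c$. ∎
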